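\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\MI{{\rm MI}}
\def\pr{{\rm pr}}
\def\tr{{\rm tr}\,}
\def\CP{{\rm CP}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\K{\mathcal{K}}

\title{\bf Uniformly valid model averaging in multiple imputation under complex sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model uncertainty can be built into multiple imputation by drawing a model for each
imputation and pooling by Rubin's rules. We ask whether the resulting interval can have
its nominal coverage at every parameter value. In the Gaussian experiment that underlies
design-based inference, we prove that Bayesian model averaging never achieves this:
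whatever the prior, Rubin's interval either undercovers somewhere or is identical to the
full-model interval. In high dimensions the loss is determined exactly. If a prior reduces
the average variance to a fraction $v$ of its full-model value, the best possible worst-case
coverage is asymptotically $v$ times the nominal level. We then show that a non-Bayesian
change in the model sampling step removes the undercoverage. If five sixths of the
probability is reserved for the full model and the other model weights are tempered,
Rubin's unmodified 95\% interval has coverage at least 95\% for every contrast, parameter
value, dimension and finite family of linear submodels. The method is uniformly
asymptotically valid under informative sampling. It recovers 11/36 of the oracle reduction
in the variance of the point estimator, and its intervals are slightly shorter on average
than the full-model intervals when a relevant submodel holds.
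\end{abstract}

\noindent\textbf{\textit{Key words:}} Bayesian model averaging, Informative sampling,
Item nonresponse, Minimum coverage probability, Rubin's rules.

\section{Introduction}

Multiple imputation (Rubin, 1987) is attractive to survey agencies because one set of
completed files and one combining formula serve many analyses. Its frequentist theory,
including that of Kim and Yang (2017) for informative sampling, usually takes the
imputation model as given. An imputer who has several candidate models needs the combining
formula to reflect the choice among them as well.

Goh and Kim (2018) proposed to do this by Bayesian model averaging (Hoeting et al., 1999).
They treat the sampling distribution of the unconstrained pseudo maximum likelihood
estimator as a likelihood, draw a model from its posterior distribution for each
imputation, and apply Rubin's rules. They show that, at a fixed parameter, the result
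agrees asymptotically with imputation under the true model. An, Dagdoug and Haziza (2026)
obtain oracle results for survey regression imputation after consistent selection. Such
limits describe the situation in which the model uncertainty has disappeared. They do not
control coverage when some coefficients are comparable to their standard errors (Leeb and
P\"otscher, 2005), which is the situation that motivates averaging.

Uniform validity of model-averaged intervals is a long-standing problem even with complete
data. Hjort and Claeskens (2003) showed that the normal approximation behind the interval
of Buckland, Burnham and Augustin (1997) is incorrect. Their corrected interval is valid,
but it is essentially the full-model interval (Kabaila and Leeb, 2006). Undercoverage has
been computed for particular weights, both for the interval of Buckland et al.\ (Kabaila,
Welsh and Wijethunga, 2019) and for the tail area interval of Turek and Fletcher (2012);
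see Kabaila (2017). Valid intervals that exploit an uncertain restriction do exist (Pratt,
1961; Kabaila and Giri, 2009; Kaplan and Liu, 2024), but each is calibrated for one
estimand and does not come from Rubin's rules. To our knowledge, it has not been known
whether some prior, or some other choice of weights, makes Rubin's interval valid for a
general family of models.

We answer both questions. No prior works unless it leaves the interval unchanged
(Theorem~\ref{t1}), and in high dimensions a Bayesian reduction in variance costs a
proportional amount of coverage (Theorem~\ref{t2}). In contrast, explicit non-Bayesian
weights work for all contrasts and all finite families of linear submodels, with constants
that depend only on the confidence level (Theorems~\ref{t3} and~\ref{t4}).

Several ingredients are borrowed. The negative results use the averaging method of Blyth
(1951), which Joshi (1969) applied to confidence sets, and the derivative formulas for
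posterior moments used by Brown (1971). Tempered model weights appear in the risk bounds of
Leung and Barron (2006). Reserving probability for a safe component is the defensive
mixture idea of Hesterberg (1995). Zrnic and Jordan (2023) use stable randomized selection
for inference, but they widen the interval to pay for selection.

Section 2 gives the notation and Section 3 describes the new procedure. The theorems are
stated in Section 4. Section 5 shows by examples that neither of our two modifications can
be omitted, and Section 6 discusses limitations. All proofs are in the Appendix.

\section{Basic setup}

A finite population is generated from a model $f(y\mid x;\theta)$, $\theta\in\R^d$, and a
sample of size $n$ is drawn by a possibly informative design. The covariates are always
observed, and $y$ is missing at random at the population level (Berg, Kim and Skinner,
2016). Let $\hat\theta$ be an asymptotically normal estimator computed from the observed
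data under the unconstrained model, such as the maximizer of the survey-weighted
log-likelihood of the respondents. Let $\hat V$ be a consistent estimator of its variance.
The design and the response mechanism enter our results only through $(\hat\theta,\hat V)$.

Let $\K$ be a finite set of candidate models that includes the full model. Model $\kappa$
is the subspace $\{\theta:R_\kappa\theta=0\}$, of dimension $|\kappa|$, where $R_\kappa$ has
full row rank. Put
$\Pi_\kappa=I-\hat VR_\kappa^\T(R_\kappa\hat VR_\kappa^\T)^{-1}R_\kappa$. The restricted
estimator, its variance estimator and the Wald statistic for the restriction are
\[
\hat\theta_\kappa=\Pi_\kappa\hat\theta,\qquad
\hat V_\kappa=\Pi_\kappa\hat V\Pi_\kappa^\T,\qquad
Q_\kappa=(R_\kappa\hat\theta)^\T(R_\kappa\hat VR_\kappa^\T)^{-1}R_\kappa\hat\theta .
\]
For the full model, $\Pi_\kappa=I$ and $Q_\kappa=0$.

If the $m$th completed data set yields $(\hat\theta^{(m)},\hat V^{(m)})$, Rubin's rules give
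\begin{equation}\label{rubin}
\hat\theta_\MI=M^{-1}\sum_{m=1}^M\hat\theta^{(m)},\qquad
\hat V_\MI=M^{-1}\sum_{m=1}^M\hat V^{(m)}+(1+M^{-1})B_M,
\end{equation}
where $B_M$ is the sample covariance matrix of the $\hat\theta^{(m)}$. Like Goh and Kim
(2018), we let $M\to\infty$ first, and we keep the same symbols for the limits.
\emph{Rubin's interval} for $a^\T\theta$ is
\[
a^\T\hat\theta_\MI\pm z\,(a^\T\hat V_\MI a)^{1/2},\qquad 2\bar\Phi(z)=\alpha .
\]
Here $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to the standard normal law.

In Bayesian averaging, the imputer draws $\theta^*$ from the partial posterior (Wang, Kim
and Yang, 2018), which is proportional to
$\exp\{-(\hat\theta-\theta)^\T\hat V^{-1}(\hat\theta-\theta)/2\}\pi(d\theta)$, and imputes
from $f(y\mid x;\theta^*)$. A congenial analysis (Meng, 1994) reports the conditional mean
and variance of $\theta^*$ given the completed data and the drawn model. By the law of total
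variance, $(\hat\theta_\MI,\hat V_\MI)$ is then the mean and variance of the partial
posterior. If $\pi$ is a mixture of flat priors on the candidate models, this gives
\begin{equation}\label{mix}
\hat\theta_\MI=\sum_\kappa w_\kappa\hat\theta_\kappa,\qquad
\hat V_\MI=\sum_\kappa w_\kappa\{\hat V_\kappa+
(\hat\theta_\kappa-\hat\theta_\MI)(\hat\theta_\kappa-\hat\theta_\MI)^\T\},
\end{equation}
with $w_\kappa\propto p_\kappa\exp(-Q_\kappa/2)$ for some constants $p_\kappa$. AIC and BIC
weights, combined with the unconditional variance of Burnham and Anderson (2004), are
therefore included among the Bayesian procedures.

The \emph{Gaussian experiment} is the case in which $\hat\theta$ is exactly normal with
known variance $\hat V$. It is also the local limit of the survey problem. After a linear
change of coordinates we observe $X\sim\N(h,I_d)$ and estimate $a^\T h$, where $|a|=1$. If
$P_\kappa$ is the projection onto the orthogonal complement of model $\kappa$, then
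\[
\hat\theta_\kappa=X-P_\kappa X,\qquad \hat V_\kappa=I-P_\kappa,\qquad Q_\kappa=|P_\kappa X|^2 .
\]
Model $\kappa$ reduces the variance for $a^\T h$ by $s_\kappa=|P_\kappa a|^2\in[0,1]$. A
\emph{prior} is any nonzero measure $\pi$, proper or not, for which
$m(x)=\int e^{-|x-h|^2/2}\pi(dh)$ is finite for all $x$. The posterior mean and variance are
\begin{equation}\label{tweedie}
\mu(x)=x+\nabla\log m(x),\qquad V(x)=I+\nabla^2\log m(x).
\end{equation}
We write $\CP(a,h)$ for the probability under $h$ that Rubin's interval contains $a^\T h$.

\section{Proposed method}

Choose a share $b\in(0,1)$ and constants $p_\kappa>0$, and define
\begin{equation}\label{weights}
v_\kappa=\frac{p_\kappa\exp(-bQ_\kappa/4)}{\sum_{\kappa'\in\K}p_{\kappa'}\exp(-bQ_{\kappa'}/4)},
\qquad
w_\kappa=(1-b)\,1\{\kappa\text{ is the full model}\}+b\,v_\kappa .
\end{equation}
These weights differ from posterior probabilities in two ways. The full model always keeps
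probability at least $1-b$, and the likelihood is raised to the power $b/2$. For 95\%
intervals we take $b=1/6$. The first three steps below are repeated independently for
$m=1,\ldots,M$.
\begin{enumerate}
\item[1.] (Model sampling) Draw $\kappa$ with probabilities $w_\kappa$.
\item[2.] (Imputation) Draw $\theta^*\sim\N(\hat\theta_\kappa,\hat V_\kappa)$, and draw
$y_i^*\sim f(y\mid x_i;\theta^*)$ independently for each nonrespondent $i$.
\item[3.] (Analysis) Let $\hat\theta^{(m)}$ and $\hat V^{(m)}$ be the mean and variance of the
law $\N(\hat\theta_\kappa,\hat V_\kappa)$ updated by the likelihood
$\prod_if(y_i^*\mid x_i;\theta)$ of the imputed values.
\item[4.] (Pooling) Apply \eqref{rubin} and report Rubin's interval.
\end{enumerate}
Step 3 is the congenial analysis, so the pooled quantities equal \eqref{mix} with the
weights \eqref{weights}, for any design. The weights are computed once and do not depend on
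the contrast that will be analysed.

\begin{remark}\rm
If a valid multiple imputation under the full model is already available, let
$(\hat\theta,\hat V)$ be its pooled output. Steps 2 and 3 can then be replaced by
transforming its $m$th result into
$(\Pi_\kappa\hat\theta^{(m)},\Pi_\kappa\hat V^{(m)}\Pi_\kappa^\T)$, with $\kappa$ drawn as in
Step 1. This also yields \eqref{mix}.
\end{remark}

\section{Main results}

The first three theorems concern the Gaussian experiment. We begin with Bayesian averaging.

\begin{theorem}\label{t1}
Let $\alpha\in(0,1)$, let $\pi$ be any prior on $\R^d$, and let $a$ be a unit vector.
\begin{enumerate}
\item[(a)] If $\CP(a,h)\ge1-\alpha$ for all $h$, then Rubin's interval is $a^\T x\pm z$ for
every $x$, and $\pi$ gives no mass to any model with $s_\kappa>0$.
\item[(b)] Let $\delta(x)=\min\{1,|a^\T\mu(x)-a^\T x|+|a^\T V(x)a-1|\}$. There is a constant
$c_\alpha>0$, depending only on $\alpha$, such that
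\[
\inf_h\CP(a,h)\le1-\alpha-c_\alpha\sup_h\{E_h\delta(X)^2\}^2 .
\]
\item[(c)] Let $g\in\R^d\setminus\{0\}$ and $w\ge0$. The interval
\begin{equation}\label{uncong}
a^\T X+g^\T\{\mu(X)-X\}\pm z\,\{w+g^\T V(X)g\}^{1/2}
\end{equation}
either coincides with its flat-prior version $a^\T X\pm z(w+|g|^2)^{1/2}$ or has strictly
smaller minimum coverage than that version.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. Part (c) covers an uncongenial analyst who ignores the
imputer's models. Suppose that the completed-data estimator has the usual linear expansion
$a^\T X+g^\T(h^*-X)$ plus imputation noise, where $h^*$ is the imputer's draw (Robins and
Wang, 2000). Rubin's interval then has the form \eqref{uncong}, with $w$ the sum of the
within-imputation variance and the variance of that noise.

The next theorem gives the exact size of the failure in high dimensions. Define
\[
\CP_{\min}(\pi)=\inf_{|a|=1,\ h\in\R^d}\CP(a,h),\qquad v(\pi)=d^{-1}E_0\,\tr V(X).
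\]
Thus $v(\pi)$ is the expected pooled variance relative to the full model, averaged over
contrasts, at a point that belongs to every candidate model.

\begin{theorem}\label{t2}
For each $\alpha\in(0,1)$ there is a sequence $e_d\to0$ such that every prior on $\R^d$
satisfies
\[
\CP_{\min}(\pi)\le(1-\alpha)\,v(\pi)+e_d .
\]
For each $v\in(0,1)$ there are priors $\pi_d$ on $\R^d$ with $v(\pi_d)\to v$ and
$\CP_{\min}(\pi_d)\to(1-\alpha)v$.
\end{theorem}

The proof is in Appendix B. For example, any prior that halves the average variance leaves
some nominal 95\% interval with coverage at most $47.5\%+o(1)$. We now turn to the proposed
method.

\begin{theorem}\label{t3}
Let $(\alpha,b)$ be $(0.10,1/6)$, $(0.05,1/6)$ or $(0.01,1/10)$, or let $0<\alpha\le0.1$ and
$0<b\le b_\alpha$, where $b_\alpha>0$ is a constant depending only on $\alpha$. For every
dimension $d$, every finite family $\K$ and all $p_\kappa>0$, Rubin's interval with the
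weights \eqref{weights} satisfies
\[
\CP(a,h)\ge1-\alpha\qquad\text{for all unit vectors $a$ and all }h\in\R^d .
\]
The same bound holds conditionally on $X-(a^\T X)a$.
\end{theorem}

The proof, in Appendix C, gives explicit inequalities from which a value of $b$ can be
found at any other level. The bound has no remainder term, and nothing is assumed about
nesting, sparsity, correlations or the size of the nonzero coefficients.

To return to the survey problem, fix $d$ and $\K$ and put
$p_\kappa=\exp(-b\lambda_n|\kappa|/4)$ for a penalty $\lambda_n\ge1$. The choices
$\lambda_n=2$ and $\lambda_n=\log n$ give tempered AIC and BIC weights. Let
$\Theta_0\subset\R^d$.

\begin{assumption}\label{a1}
For every sequence $\theta_n\in\Theta_0$ of true values there are nonrandom matrices
$\Sigma_n$, with eigenvalues bounded away from $0$ and $\infty$, and vectors
$Z_n\sim\N(0,I)$ on a possibly enlarged probability space, such that
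\[
\sqrt n(\hat\theta-\theta_n)=\Sigma_n^{1/2}Z_n+o_p(1/\lambda_n),\qquad
n\hat V=\Sigma_n+o_p(1/\lambda_n).
\]
\end{assumption}

For bounded $\lambda_n$, this is the usual central limit theorem and variance consistency,
required along sequences and written as a coupling. For BIC it asks that these
approximations hold at a logarithmic rate.

\begin{theorem}\label{t4}
Let $(\alpha,b)$ be as in Theorem~\ref{t3}, and let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(a)] The proposed method is uniformly valid:
\[
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_0}\ \inf_{a\ne0}\
\pr_\theta\big\{|a^\T(\hat\theta_\MI-\theta)|\le z(a^\T\hat V_\MI a)^{1/2}\big\}\ge1-\alpha .
\]
\item[(b)] Fix $\theta\in\Theta_0$ with $\Sigma_n\to\Sigma$, and suppose that $\tau$ is the
unique candidate of smallest dimension that contains $\theta$. Let $\Sigma_\tau$ be the limit
of $n\hat V_\tau$ and put $\Omega=\Sigma-\Sigma_\tau$. If $\lambda_n\to\infty$ and
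$\lambda_n/n\to0$, then $v_\tau\to1$ in probability and, in distribution,
\[
\sqrt n(\hat\theta_\MI-\theta)\to\N\{0,\Sigma-b(2-b)\Omega\},\qquad
n\hat V_\MI\to\Sigma-b\Omega+b(1-b)\xi\xi^\T,
\]
where $\xi\sim\N(0,\Omega)$. The second limit has mean $\Sigma-b^2\Omega$.
\end{enumerate}
\end{theorem}

Appendix D gives the proof. The matrix $\Omega$ is the variance reduction available to an
oracle that knows $\tau$. With $b=1/6$, the point estimator obtains $11/36$ of it. By
Jensen's inequality, the limiting interval is strictly shorter on average than the
full-model interval for every contrast with $a^\T\Omega a>0$.

\section{Examples}

The following calculations in the Gaussian experiment show why the weights have the form
\eqref{weights}. We take $\alpha=0.05$.

\medskip\noindent\emph{Tempering alone fails.}
Average over all $2^d$ coordinate subspaces with $w_\kappa\propto\exp(-\beta Q_\kappa/2)$,
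for any fixed $\beta>0$. Coordinate $j$ is then dropped independently with probability
$w(X_j)$, where $w(x)=1/(1+e^{\beta x^2/2})$. Take $h=(1,\ldots,1)^\T$ and $a=h/\sqrt d$. The
pooled variance is bounded. The pooled estimator differs from $a^\T X$ by
$d^{-1/2}\sum_jw(X_j)X_j$, which diverges because $E\{w(X_1)X_1\}>0$. Coverage therefore
tends to zero as $d\to\infty$.

\medskip\noindent\emph{A reserved share alone fails.}
Let $d=1$, with models $\{0\}$ and $\R$. If $\{0\}$ has weight $w=w(x)$, Rubin's interval is
\begin{equation}\label{one}
(1-w)x\pm z\{1-w+w(1-w)x^2\}^{1/2}.
\end{equation}
Give the share $b$ to untempered posterior probabilities whose odds in favour of $\{0\}$ are
$\epsilon e^{-x^2/2}$. Differentiating the two acceptance boundaries at $\epsilon=0$ shows
that the coverage at $h=z$ is
\[
1-\alpha+\tfrac12\,b\,\epsilon\,z\phi(z)\{(3+4z^2)e^{-2z^2}-1\}+O(\epsilon^2).
\]
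For every $b>0$, this is below $1-\alpha$ when $\epsilon$ is small.

\medskip\noindent\emph{The share $1/6$ cannot be raised to $1/4$.}
In the same example take $b=1/4$ and any temperature, and let the prior odds of $\{0\}$ tend
to infinity. Then $w\to1/4$ uniformly on compact sets. At $w=1/4$ the upper limit in
\eqref{one} is convex in $x$ and is less than $2.23$ at both $x=-3$ and $x=0.6$. Hence
$h=2.24$ is missed with probability at least $\Phi(-1.64)-\Phi(-5.24)>0.0504$.

\section{Concluding remarks}

Rubin's rules can account for model uncertainty uniformly, but not when the models are
drawn from a posterior distribution. By \eqref{tweedie}, a posterior variance is the
derivative of the posterior mean. It can therefore only move variance from one part of the
sample space to another, and this is not enough to pay for the bias of shrinkage. The
weights \eqref{weights} create additional between-model variance that does pay for it.

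The gain in length is small. The limiting mean of the pooled variance in
Theorem~\ref{t4}(b) reflects only $1/36$ of the oracle reduction. Large gains are not
available to any valid method: for $d=1$, no 95\% interval has expected length at $h=0$
below about $0.85$ times the usual length (Pratt, 1961). Our intervals can also be longer
than the full-model intervals when a candidate is moderately wrong, and this cost grows
with $\lambda_n$. We do not claim that the share $1/6$ or the power $b/2$ is optimal.

Our results concern $M\to\infty$ and the pooled moments described in Section 2. We have not
analysed the data augmentation chain of Goh and Kim (2018), and the positive results
require an analysis that uses the drawn model. Versions for small $M$ and for uncongenial
analysts remain open.

\appendix
\section*{Appendix}

In Appendices A and B, the constants $C,c_1,c_2,\ldots$ are positive and do not depend on
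the prior or on $d$.

\section{Proof of Theorem \ref{t1}}

Fix $\zeta>0$ and put $\beta_0=2\Phi(\zeta)-1$ and $\nu=\zeta\phi(\zeta)$, so that
$\nu<\beta_0/2$. For $\psi\in\R$, $S\ge0$ and $\varepsilon\in(0,1]$ define
\begin{gather*}
\Gamma(\psi,S)=\Phi(\psi+\zeta\sqrt S)-\Phi(\psi-\zeta\sqrt S),\qquad
G(\psi)=\frac{\psi}{1+\varepsilon|\psi|},\\
\Xi(\psi,S)=\Gamma(\psi,S)-\nu G'(\psi)(S-1),\qquad \delta=\min(1,|\psi|+|S-1|).
\end{gather*}

\begin{lemma}\label{l1}
There are $\varepsilon$ and $c_1$, depending only on $\zeta$, such that
$\Xi\le\beta_0-c_1\delta^2$ everywhere and
$\limsup_{|\psi|\to\infty}\sup_S\Xi(\psi,S)\le0$.
\end{lemma}

\noindent\emph{Proof.}
By Chebyshev's inequality,
\[
\Gamma\le2\bar\Phi(|\psi|/2)+1\{\zeta\sqrt S\ge|\psi|/2\}\le(4+4\zeta^2S)/\psi^2 .
\]
Choose $K_0\ge\max(1,4\zeta/\sqrt\nu,4/\sqrt{\beta_0})$ and require $\varepsilon\le1/K_0$.
Since $G'(\psi)=(1+\varepsilon|\psi|)^{-2}$, we have $\nu G'(\psi)\ge4\zeta^2/\psi^2$ when
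$|\psi|\ge K_0$. For such $\psi$,
\[
\Xi\le4/\psi^2+\nu G'(\psi)\le3\beta_0/4 .
\]
The middle expression tends to zero as $|\psi|\to\infty$, which proves the second claim. If
$|\psi|\le K_0$, then $G'\ge1/4$, so $\Xi\le0$ for $S\ge S_1=1+4/\nu$.

It remains to treat $|\psi|\le K_0$ and $S\le S_1$. The function $\Gamma(0,\cdot)$ has
derivative $\nu$ at $1$, and its second derivative is negative and bounded away from zero on
$(0,S_1]$. With $r=\zeta\sqrt S$ we have
$\partial_\psi\Gamma=-2\phi(r)e^{-\psi^2/2}\sinh(r\psi)$. Hence
$\Gamma(\psi,S)\le\Gamma(0,S)$, and $\Gamma(\psi,S)\le\Gamma(0,S)-c_2\psi^2$ if $S\ge1/2$.
Together these facts give
\[
\Gamma-\nu(S-1)\le\beta_0-c_3\{\psi^2+(S-1)^2\},
\]
with $c_3$ free of $\varepsilon$. The left side differs from $\Xi$ by at most
$2\nu\varepsilon|\psi||S-1|$, so it suffices to take $\varepsilon$ small. \hfill$\square$

\medskip
Now let $\psi:\R^d\to\R$ be smooth, and suppose that $S=1+\partial_\eta\psi\ge0$, where
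$\partial_\eta$ is the derivative along a fixed vector $\eta$. Let $\CP(h)$ be the
probability that $a^\T X+\psi(X)\pm\zeta S(X)^{1/2}$ contains $a^\T h$. Let $U$ be the span of
$a$ and $\eta$. For $0\le\sigma\le1$, $\ell\ge1$ and $x\in U$ put
\[
\rho(x)=(1+|x|)^{-\sigma}e^{-|x|/\ell},\qquad \omega(x)=\frac{\sigma}{1+|x|}+\frac1\ell .
\]
In the next lemma $\psi$, $S$, $\Xi$ and $\delta$ are evaluated at $x+Y$, where $Y$ is
standard normal on $U^\perp$, and $E$ is expectation over $Y$.

\begin{lemma}\label{l2}
With $C$ depending only on $\zeta$ and $|\eta|$,
\[
\int_U\rho(h)\{\CP(h)-\beta_0\}\,dh\le
E\int_U\rho\,(\Xi-\beta_0)\,dx+C\,E\int_U\rho\,\omega\,\delta\,dx .
\]
\end{lemma}

\noindent\emph{Proof.}
Let $\phi_U$ be the standard normal density on $U$. Substituting $h=x+e$ turns the left side
into
\[
E\int_U\int_U\rho(x+e)\phi_U(e)
\big[1\{|a^\T e-\psi|\le\zeta\sqrt S\}-1\{|a^\T e|\le\zeta\}\big]\,de\,dx .
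\]
The quantity $|\log\rho(x+e)-\log\rho(x)|$ is at most $2|e|$ and at most
$\omega(x)|e|(1+|e|)$. Therefore
$|\rho(x+e)-\rho(x)|\le\rho(x)\omega(x)|e|(1+|e|)\exp(2|e|)$. If $\delta<1$, the two
indicators differ only when $a^\T e$ is within $(1+\zeta)\delta$ of $\pm\zeta$. It follows
that the inner integral is at most $\rho(\Gamma-\beta_0)+C\rho\omega\delta$.

Next, $\Gamma=\Xi+\nu\,\partial_\eta G(\psi)$. Integration by parts along lines parallel to
$\eta$ gives
\[
\int_U\rho\,\partial_\eta G(\psi)\,dx=-\int_UG(\psi)\,\partial_\eta\rho\,dx
\le C\int_U\rho\,\omega\,\delta\,dx .
\]
This is legitimate because $|G(\psi)|\le\delta/\varepsilon$,
$\partial_\eta G(\psi)\ge-1$, and $\rho$ decays exponentially. \hfill$\square$

\medskip
Suppose that $\CP(h)\ge\beta_0-\epsilon$ for all $h$, where $0\le\epsilon\le1$. The two lemmas
and the inequality $C\omega\delta\le c_1\delta^2/2+C^2\omega^2/(2c_1)$ yield
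\begin{equation}\label{energy}
E\int_U\rho\,\delta^2\,dx\le C\int_U\rho\,(\omega^2+\epsilon)\,dx .
\end{equation}

For part (c), take $\psi=g^\T\nabla\log m$, $\eta=g/(w+|g|^2)$ and
$\zeta=z(w+|g|^2)^{1/2}$. By \eqref{tweedie}, $S=(w+g^\T Vg)/(w+|g|^2)$, so the interval is
\eqref{uncong}, and its flat-prior version has coverage $\beta_0$. Suppose that its minimum
coverage is at least $\beta_0$, so that $\epsilon=0$. Since $\dim U\le2$, integration in polar
coordinates gives $\int_U\rho\omega^2\le C(\sigma+\ell^{-\sigma})$. Also
$\rho(x)\ge e^{-2|x|}$. Letting $\ell\to\infty$ and then $\sigma\to0$ in \eqref{energy} shows
that $\delta=0$ almost everywhere. By continuity $\delta\equiv0$, which proves (c).

The first claim of (a) is the case $g=a$, $w=0$. It gives $\partial_am\equiv0$, so by
uniqueness of Laplace transforms $\pi$ is invariant under translation along $a$. If
$s_\kappa>0$, the translates of model $\kappa$ along $a$ are uncountably many disjoint sets of
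equal mass. As $\pi$ is $\sigma$-finite, this mass is zero.

For (b), take $g=a$, $w=0$ and $\epsilon=1-\alpha-\inf_h\CP(a,h)$. By (a), $\epsilon\ge0$,
and the claim holds if $\epsilon=0$. Otherwise take $\sigma=0$ and $\ell=\epsilon^{-1/2}$.
Now $U$ is a line and $\phi_U\le C\rho$, so \eqref{energy} gives
$E_0\delta(X)^2\le C\sqrt\epsilon$. Translating the prior gives the same bound at every $h$.
\hfill$\square$

\section{Proof of Theorem \ref{t2}}

\emph{Step 1: coverage requires little radial shrinkage.}
Write $\mu(x)-x=\beta_1(x)x+\psi_\perp(x)$ with $\psi_\perp(x)$ orthogonal to $x$, and put
$\beta_2(x)=|\psi_\perp(x)|/\sqrt d$. Apply Lemma~\ref{l2} with $\zeta=z$, $\eta=a$,
$\psi=a^\T(\mu-x)$ and $\sigma=0$, and divide by $\int\rho=2\ell$. Together with
Lemma~\ref{l1}, this gives
\begin{equation}\label{radial}
\CP_{\min}(\pi)\le(1-\alpha)\,\pr\big[\,|a^\T\{\mu(\tilde X)-\tilde X\}|\le K\big]
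+\varrho_K+C/\ell .
\end{equation}
Here $\tilde X=\vartheta a+Y$, the variable $\vartheta$ is independent of $Y$ with density
$e^{-|t|/\ell}/(2\ell)$, and $\varrho_K\to0$ as $K\to\infty$.

Average \eqref{radial} over $a$ uniform on the unit sphere. Given $\vartheta$, the vector
$\tilde X$ is now spherically symmetric, with $|\tilde X|^2\sim\vartheta^2+\chi^2_{d-1}$.
Given $(\vartheta,\tilde X)$, the component of $a$ orthogonal to $\tilde X$ is uniform on a
sphere of radius $(1-\vartheta^2/|\tilde X|^2)^{1/2}$. Thus
$a^\T\{\mu(\tilde X)-\tilde X\}$ has the law of
\[
\beta_1(\tilde X)\vartheta+\beta_2(\tilde X)N_d,\qquad
N_d=\sqrt d\,(1-\vartheta^2/|\tilde X|^2)^{1/2}\,U_1,
\]
where $U_1$ is a coordinate of an independent uniform unit vector in $\R^{d-1}$.

Fix $\ell$ and let $d\to\infty$. The total variation distance between
$\vartheta^2+\chi^2_{d-1}$ and $\chi^2_d$ tends to zero for each $\vartheta$, and the density of
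$\sqrt d\,U_1$ tends to $\phi$. Hence the law of $(\vartheta,\tilde X,N_d)$, which does not
involve $\pi$, is within $o(1)$ in total variation of the law of an independent triple
$(\vartheta,X,N)$ with $X\sim\N(0,I)$ and $N\sim\N(0,1)$. For this triple, the bounds on the
densities of $\vartheta$ and $N$ give
\[
\pr(|\beta_1\vartheta+\beta_2N|\le K\mid X)\le\min\{K/(\ell|\beta_1|),\,K/\beta_2\}.
\]
For $0<\epsilon<1$ and $R>0$ define the event
\[
\mathcal E=\{|\beta_1(X)|\le\epsilon,\ \beta_2(X)\le R,\ (1-\epsilon)d\le|X|^2\le2d\}.
\]
We have shown that, uniformly in $\pi$,
\begin{equation}\label{step1}
\CP_{\min}(\pi)\le(1-\alpha)\pr_0(\mathcal E)+\frac K{\ell\epsilon}+\frac KR
+\varrho_K+\frac C\ell+o(1).
\end{equation}

\emph{Step 2: little radial shrinkage forces a large variance.}
The function $F(x)=\log m(x)+|x|^2/2$ is convex and has gradient $\mu$. Suppose that
$\mu(x)\ne0$ and $x^\T\mu(x)\le-t|\mu(x)|$. The set $\{F\le F(x)\}$ then lies in a half-space
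of standard normal measure at most $\Phi(-t)$. A distribution function evaluated at its own
random variable is stochastically at least uniform. Applying this to $F(X)$ gives
\begin{equation}\label{half}
\pr_0\{\mu(X)\ne0,\ X^\T\mu(X)\le-t|\mu(X)|\}\le\Phi(-t),\qquad t\ge0 .
\end{equation}

Put $R'=(R+3)\sqrt d/\epsilon$ and $J(\mu)=\mu/(1+|\mu|/R')$. The map $J$ is bounded by $R'$
and its Jacobian is symmetric with eigenvalues in $[0,1]$. Since the Jacobian of $\mu$ is
$V\ge0$, we have $0\le{\rm div}\,J(\mu)\le\tr V$. Gaussian integration by parts, which is
valid for a bounded $C^1$ field with nonnegative divergence, gives
$E_0\tr V\ge E_0\{X^\T J(\mu(X))\}$.

On $\mathcal E$ we have $|\mu|\le(R+3)\sqrt d$ and
$X^\T\mu=(1+\beta_1)|X|^2\ge(1-\epsilon)^2d$. Thus $X^\T J(\mu)\ge(1-3\epsilon)d$ on
$\mathcal E$. By \eqref{half}, the negative part of $X^\T J(\mu)$ has mean at most $R'$. Hence
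\[
\pr_0(\mathcal E)\le v(\pi)+3\epsilon+R'/d .
\]
Insert this in \eqref{step1}. Letting $d\to\infty$, then $\ell,R\to\infty$, and finally
$K\to\infty$ and $\epsilon\to0$ proves the upper bound.

\emph{Step 3: sharpness.}
Choose $t_d$ with $\pr(\chi^2_d>t_d)=v$. Let $\pi_d$ be Lebesgue measure plus an atom at the
origin whose posterior odds are $\exp\{(t_d-|x|^2)/2\}$, and let $w$ be the posterior
probability of the atom. Then $\mu=(1-w)x$ and $V=(1-w)I+w(1-w)xx^\T$. Under $h=0$,
$w-1\{|X|^2\le t_d\}\to0$ in probability, so $v(\pi_d)\to v$.

For any $a$ and $h$, consider the event $|X-(a^\T X)a|^2\ge t_d+d^{1/4}$. It is independent of
$a^\T X$, and its probability is at least $\pr(\chi^2_{d-1}\ge t_d+d^{1/4})=v-o(1)$. On this
event $w\le\exp[-\{d^{1/4}+(a^\T X)^2\}/2]$, so the limits of Rubin's interval are uniformly
within $o(1)$ of $a^\T X\pm z$. Thus $\CP_{\min}(\pi_d)\ge(1-\alpha)v-o(1)$. \hfill$\square$

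\section{Proof of Theorem \ref{t3}}

\emph{Step 1: the conditions on $b$.}
Define
\begin{gather*}
q=z^2,\qquad \Delta_0=(1+q)b,\qquad k=q-\Delta_0,\qquad c=\tfrac12+\tfrac1q,\\
t_0=\sqrt k,\qquad u_0=\Big(q+\frac{\Delta_0}{1-c\Delta_0}\Big)^{1/2},\qquad
L_0=\frac{u_0}{t_0-(u_0+t_0)\Delta_0/4},\\
\ell_0=\frac{u_0+z}2,\qquad\gamma_0=b\ell_0,\qquad r(t)=\{(1+k/b)(t^2-k)\}^{1/2},\\
x_1=\gamma_0\Big\{\frac{u_0+r(u_0)}k+\ell_0\Big\},\qquad
x_2=\gamma_0\max\Big\{\frac{r(u_0)}k,\ \frac{z+r(z)}k+\ell_0\Big\},\\
H(x)=(L_0+e^{-x})\frac{e^x-1}x=\int_0^1(L_0e^{xy}+e^{-xy})\,dy .
\end{gather*}
We prove the theorem whenever the following conditions hold:
\begin{enumerate}
\item[(C1)] $q>2$, \ $2k>q$, \ $c\Delta_0<1$ \ and \ $(u_0+t_0)\Delta_0<4t_0$;
\item[(C2)] $\bar\Phi(t_0)+\bar\Phi(u_0)<\alpha$;
\item[(C3)] $z\gamma_0\max\{H(-x_1),H(x_2)\}<2k$.
\end{enumerate}
Table~\ref{tab} verifies them for the three stated pairs.

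\begin{table}[ht]
\caption{Rounded values of the constants. The columns (C2) and (C3) give the left sides of
those conditions.}\label{tab}
\medskip\centering\small\tabcolsep=4pt
\begin{tabular}{|cc|ccccccc|c|cc|}
\hline
$\alpha$&$b$&$\Delta_0$&$t_0$&$u_0$&$L_0$&$\gamma_0$&$x_1$&$x_2$&(C2)&(C3)&$2k$\\
\hline
0.10&1/6&0.618&1.445&2.010&2.205&0.305&1.599&1.218&0.0965&2.45&4.18\\
0.05&1/6&0.807&1.742&2.435&2.707&0.366&1.999&1.517&0.0482&4.93&6.07\\
0.01&1/10&0.763&2.423&2.855&2.017&0.272&1.409&1.169&0.0098&3.09&11.74\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{l3}
Under (C1) and (C2), for $0\le\Delta\le\Delta_0$,
\[
\Psi(\Delta):=\bar\Phi\{(q-\Delta)^{1/2}\}
+\bar\Phi\Big\{\Big(q+\frac\Delta{1-c\Delta}\Big)^{1/2}\Big\}\le\alpha .
\]
\end{lemma}

\noindent\emph{Proof.}
Put $1-c\Delta=e^{-y}$, so that $y\ge0$. The derivative $\Psi'$ is a difference of two
positive terms. Using $cq-1=q/2$, the logarithm of their ratio is
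\[
\Lambda(y)=\frac{\sinh y}c+\frac12\log\frac{q/2+e^y}{q/2+e^{-y}}-2y .
\]
The second derivative of $\log(q/2+e^{\pm y})$ is the logistic density at
$y\mp\log(q/2)$. As $q>2$, it follows that $\Lambda$ is convex on $[0,\infty)$. Also
$\Lambda(0)=0$ and $\Lambda'(0)=-2/(q+2)<0$. So $\Psi$ first decreases and then possibly
increases, and $\Psi\le\max\{\Psi(0),\Psi(\Delta_0)\}=\alpha$. \hfill$\square$

\medskip
This proof also shows that (C2) holds for all small $b$ when $\alpha\le0.1$. So does (C1).
As $b\to0$, we have $L_0\to1$, $\gamma_0\to0$ and $r(u_0)=O(1)$, so (C3) holds as well. This
provides $b_\alpha$.

\medskip
\emph{Step 2: a condition for noncoverage that is linear in the weights.}
Let $Z=a^\T(X-h)$ and condition on $X-(a^\T X)a$, which is independent of $Z\sim\N(0,1)$.
All quantities are now functions of $Z$. Put $D_\kappa(Z)=a^\T P_\kappa X$, so that
\begin{equation}\label{deriv}
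\frac{dD_\kappa}{dZ}=s_\kappa,\qquad\frac{dQ_\kappa}{dZ}=2D_\kappa .
\end{equation}
Write $E_v$ for the average over $\kappa$ with weights $v_\kappa(Z)$. By \eqref{mix}, the
studentized error is
\begin{equation}\label{stud}
\mathcal T=\frac{Z-bE_vD}{\{1-bE_vs+bE_vD^2-b^2(E_vD)^2\}^{1/2}} .
\end{equation}
The inequality $\mathcal T^2>q$ is equivalent to
\[
qE_vD^2-(1+q)b(E_vD)^2+2ZE_vD-qE_vs-(Z^2-q)/b<0 .
\]
Since $(E_vD)^2\le E_vD^2$, noncoverage implies
\begin{equation}\label{lin}
\sum_\kappa v_\kappa(Z)A_\kappa(Z)<0,\qquad
A_\kappa(Z)=kD_\kappa^2+2ZD_\kappa-qs_\kappa-\frac{Z^2-q}b .
\end{equation}
Completing the square and using $s_\kappa\le1$ gives
\begin{equation}\label{square}
kA_\kappa(Z)\ge(kD_\kappa+Z)^2-(1+k/b)(Z^2-k).
\end{equation}
In particular, noncoverage requires $|Z|>t_0$.

\medskip
\emph{Step 3: one point of noncoverage in each tail.}
Suppose that the conditional probability of noncoverage exceeds $\alpha$. Since
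$\bar\Phi(t_0)<\alpha$, noncoverage occurs in both tails. Hence there are $t,u>t_0$ such that
\eqref{lin} holds at $Z=-t$ and at $Z=u$, and $\bar\Phi(t)+\bar\Phi(u)>\alpha$. Replacing $a$
by $-a$ if necessary, we may assume that $t\le u$, and then $t<z$.

Put $\Delta=q-t^2\in(0,\Delta_0)$ and $\Delta'=u^2-q$. Lemma~\ref{l3} forces
$\Delta'<\Delta/(1-c\Delta)$. Thus $u<u_0$ and $\Delta'-\Delta\le c\Delta\Delta'$, and so
\[
ut-q\le\frac{u^2t^2-q^2}{2q}=\frac{q(\Delta'-\Delta)-\Delta\Delta'}{2q}\le\frac{\Delta\Delta'}4 .
\]
Because $t\Delta'-u\Delta=(u+t)(ut-q)$, this can be rewritten as
\begin{equation}\label{mult}
\Delta'\le L\Delta,\qquad\text{where }L=\frac u{t-(u+t)\Delta/4}\in(0,L_0].
\end{equation}

Let $\ell=(u+t)/2\le\ell_0$ and $\gamma=b\ell\le\gamma_0$. Put
$\bar D_\kappa=\{D_\kappa(u)+D_\kappa(-t)\}/2$ and $x_\kappa=\gamma\bar D_\kappa$. By
\eqref{deriv}, $D_\kappa(u)=\bar D_\kappa+s_\kappa\ell$,
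$D_\kappa(-t)=\bar D_\kappa-s_\kappa\ell$ and
$Q_\kappa(u)-Q_\kappa(-t)=4\ell\bar D_\kappa$. Hence $v_\kappa(u)$ is proportional to
$v_\kappa(-t)e^{-x_\kappa}$, and the two instances of \eqref{lin} give
\[
\sum_\kappa v_\kappa(-t)e^{-x_\kappa}\big\{A_\kappa(u)/L+e^{x_\kappa}A_\kappa(-t)\big\}<0 .
\]
We obtain a contradiction by showing that the expression in braces is nonnegative for each
model separately. This is why the number of models plays no role.

\medskip
\emph{Step 4: the inequality for a single model.}
Drop the index $\kappa$. There is nothing to prove unless $A(u)<0$ or $A(-t)<0$. By
\eqref{square}, the first case implies $|kD(u)+u|<r(u_0)$ and the second implies
$|kD(-t)-t|<r(z)$. Since $0\le s\ell\le\ell_0$, both cases give $-x_1\le x\le x_2$.

By (C1), $2u\ell\ge2t\ell\ge2k>q$. Together with \eqref{mult}, this yields
\[
A(u)\ge kD(u)^2+2u\bar D-L\Delta/b,\qquad
A(-t)\ge kD(-t)^2-2t\bar D+\Delta/b .
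\]
The definition of $L$ says that $2u/L=2t-\gamma\Delta/b$. Therefore
\[
\frac{A(u)}L+e^xA(-t)\ge k\Big\{\frac{D(u)^2}L+e^xD(-t)^2\Big\}
+\frac\Delta b(e^x-1-x)-2t\bar D(e^x-1).
\]
The middle term is nonnegative. By the Cauchy--Schwarz inequality, the expression in braces
is at least $4\bar D^2/(L+e^{-x})$. Using $x=\gamma\bar D$, we conclude that
\[
\frac{A(u)}L+e^xA(-t)\ge\frac{2\bar D^2}{L+e^{-x}}
\Big\{2k-t\gamma(L+e^{-x})\frac{e^x-1}x\Big\}
\ge\frac{2\bar D^2}{L+e^{-x}}\{2k-z\gamma_0H(x)\}.
\]
The function $H$ is convex, so (C3) makes the last expression nonnegative on $[-x_1,x_2]$.
This is the required contradiction. The conditional coverage is thus at least $1-\alpha$,
and so is the unconditional coverage. \hfill$\square$

\section{Proof of Theorem \ref{t4}}

(a) Take any sequences $\theta_n\in\Theta_0$ and $a=a_n\ne0$. The studentized error is given
by \eqref{stud} with
\[
Z=\frac{a^\T(\hat\theta-\theta_n)}{(a^\T\hat Va)^{1/2}},\qquad
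D_\kappa=\frac{a^\T(\hat\theta-\hat\theta_\kappa)}{(a^\T\hat Va)^{1/2}},\qquad
s_\kappa=1-\frac{a^\T\hat V_\kappa a}{a^\T\hat Va}.
\]
Mark with a star the same quantities computed from $\theta_n+n^{-1/2}\Sigma_n^{1/2}Z_n$ and
$\Sigma_n/n$ in place of $\hat\theta$ and $\hat V$. The starred problem is a Gaussian
experiment. Clearly $Z-Z^*$ and $s_\kappa-s_\kappa^*$ are $o_p(1)$. Both $D_\kappa$ and
$Q_\kappa$ depend on $\hat\theta$ only through $R_\kappa\hat\theta$, so Assumption~\ref{a1}
gives
\[
|Q_\kappa-Q_\kappa^*|+|D_\kappa-D_\kappa^*|\le\epsilon_n(1+Q_\kappa^*),\qquad
\epsilon_n=o_p(1/\lambda_n).
\]
Choose constants $\omega_n$ with $\omega_n/\lambda_n\to\infty$ and $\omega_n\epsilon_n=o_p(1)$.

We have $D_\kappa^2\le Q_\kappa$, and comparison with the full model gives
$v_\kappa\le\exp\{-b(Q_\kappa-d\lambda_n)/4\}$. Hence the models with $Q_\kappa^*>\omega_n$
contribute $o_p(1)$ to $\sum_\kappa v_\kappa(1+D_\kappa^2)$, in both the starred and the
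unstarred problem. For the other models, $D_\kappa-D_\kappa^*=o_p(1)$ and
$v_\kappa/v_\kappa^*=1+o_p(1)$.

Put $W=1+\sum_\kappa v_\kappa^*D_\kappa^{*2}$. The numerators of $\mathcal T$ and
$\mathcal T^*$ are $O_p(W^{1/2})$ and differ by $o_p(W^{1/2})$. Their squared denominators
differ by $o_p(W)$, and that of $\mathcal T^*$ is at least $b(1-b)W$. Thus
$\mathcal T-\mathcal T^*=o_p(1)$.

Conditions (C1)--(C3) are strict and continuous in $z$, with $\alpha=2\bar\Phi(z)$. They
therefore hold with the same $b$ at every $z'<z$ close to $z$, and Appendix C gives
$\pr(|\mathcal T^*|\le z')\ge1-2\bar\Phi(z')$. It follows that
$\liminf\pr(|\mathcal T|\le z)\ge1-2\bar\Phi(z')$. Now let $z'\uparrow z$.

(b) If model $\kappa$ contains $\theta$, then $Q_\kappa=O_p(1)$. Otherwise $Q_\kappa/n$ has a
positive limit in probability. The conditions on $\lambda_n$ therefore give
$\sum_{\kappa\ne\tau}v_\kappa(1+Q_\kappa)=o_p(1)$. With
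$\xi_n=\sqrt n(\hat\theta-\hat\theta_\tau)$, formula \eqref{mix} becomes
\begin{align*}
\sqrt n(\hat\theta_\MI-\theta)&=\sqrt n(\hat\theta_\tau-\theta)+(1-b)\xi_n+o_p(1),\\
n\hat V_\MI&=(1-b)\Sigma+b\Sigma_\tau+b(1-b)\xi_n\xi_n^\T+o_p(1).
\end{align*}
Since $\Pi_\tau\hat V(I-\Pi_\tau)^\T=0$, the vectors $\sqrt n(\hat\theta_\tau-\theta)$ and
$\xi_n$ converge jointly to independent $\N(0,\Sigma_\tau)$ and $\N(0,\Omega)$ vectors. Both
limits follow. \hfill$\square$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

An, Z., Dagdoug, M. and Haziza, D. (2026). Variable selection for linear regression
imputation in surveys. arXiv:2603.04576.

Berg, E., Kim, J. K. and Skinner, C. (2016). Imputation under informative sampling.
\emph{J. Surv. Statist. Methodol.} 4, 436--462.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility.
\emph{Ann. Math. Statist.} 22, 22--42.

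Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary
value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Buckland, S. T., Burnham, K. P. and Augustin, N. H. (1997). Model selection: an integral
part of inference. \emph{Biometrics} 53, 603--618.

Burnham, K. P. and Anderson, D. R. (2004). Multimodel inference: understanding AIC and BIC
in model selection. \emph{Sociol. Methods Res.} 33, 261--304.

Goh, G. and Kim, J. K. (2018). Accounting for model uncertainty in multiple imputation
under complex sampling. arXiv preprint, November 2018.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture
distributions. \emph{Technometrics} 37, 185--194.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators.
\emph{J. Amer. Statist. Assoc.} 98, 879--899.

Hoeting, J. A., Madigan, D., Raftery, A. E. and Volinsky, C. T. (1999). Bayesian model
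averaging: a tutorial. \emph{Statist. Sci.} 14, 382--417.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a
univariate or bivariate normal population. \emph{Ann. Math. Statist.} 40, 1042--1067.

Kabaila, P. (2017). Upper bounds on the minimum coverage probability of model averaged tail
area confidence intervals in regression. arXiv:1702.05189.

Kabaila, P. and Giri, K. (2009). Confidence intervals in regression utilizing prior
information. \emph{J. Statist. Plann. Inference} 139, 3419--3429.

Kabaila, P. and Leeb, H. (2006). On the large-sample minimal coverage probability of
confidence intervals after model selection. \emph{J. Amer. Statist. Assoc.} 101, 619--629.

Kabaila, P., Welsh, A. H. and Wijethunga, C. (2019). Finite sample properties of the
Buckland--Burnham--Augustin confidence interval centered on a model averaged estimator.
arXiv:1906.07933.

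Kaplan, D. M. and Liu, X. (2024). Confidence intervals for intentionally biased estimators.
\emph{Econometric Rev.} 43, 197--214.

Kim, J. K. and Yang, S. (2017). A note on multiple imputation under complex sampling.
\emph{Biometrika} 104, 221--228.

Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction.
\emph{Econometric Theory} 21, 21--59.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares
regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input.
\emph{Statist. Sci.} 9, 538--558.

Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56,
549--567.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. \emph{Biometrika}
87, 113--124.

Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley, New York.

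Turek, D. and Fletcher, D. (2012). Model-averaged Wald confidence intervals.
\emph{Comput. Statist. Data Anal.} 56, 2809--2815.

Wang, Z., Kim, J. K. and Yang, S. (2018). Approximate Bayesian inference under informative
sampling. \emph{Biometrika} 105, 91--102.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability.
\emph{Ann. Statist.} 51, 1666--1691.

\endgroup
\end{document}
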